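# On the Enlargements of a Closed Set at Typical Levels of a Minimal Time Function: Normal Cones, Genus and Gauss Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the enlargements $S(r)$ of a target $S$ at typical levels $r>0$ of a minimal time function, with no regularity assumption on $S$. In separable metrizable topological vector spaces, for bounded convex dynamics containing the origin, we prove that Bounkhel's formula for the Clarke tangent cone to $S(r)$ holds at every point of all but countably many levels. Our main result concerns the distance function of a normed space of dimension at least three. The first Betti number of the open enlargements of every compact set is locally integrable in $r>0$ if and only if the space has dimension three and its unit sphere has bounded Gauss curvature in the sense of Alexandrov. Neither smoothness nor strict convexity is assumed. For such norms, every compact $S$ and almost every $r$, each component of the complement of $S(r)$ is bounded by a compact topological surface.

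*Keywords:* Minimal time function, enlargement, Clarke tangent cone, tangential regularity, Gauss curvature, level set

*Mathematics Subject Classification:* 49J52, 52A15, 52A21

## 1. Introduction

Let $E$ be a real Hausdorff topological vector space, $S\subset E$ a nonempty closed set, and $\Omega\subset E$ a bounded convex set with $0\in\Omega$. The minimal time function and the enlargements of $S$ are
$$T_{S,\Omega}(x):=\inf\{t>0: S\cap(x+t\Omega)\ne\emptyset\},\qquad S(r):=\{x: T_{S,\Omega}(x)\le r\}.$$
When $\Omega$ is the closed unit ball of a norm, $T_{S,\Omega}$ is the distance function $d_S$.

Bounkhel [4] describes the local geometry of $S(r)$ at a point $\bar x$ with $T_{S,\Omega}(\bar x)=r>0$. His formulas for the Clarke cones assume that $T_{S,\Omega}$ is directionally regular at $\bar x$. The sharpest of them also assumes $0\notin\partial^C T_{S,\Omega}(\bar x)$, which for distance functions in finite dimensions makes the level set a Lipschitz hypersurface near $\bar x$. Both hypotheses can fail for a target with two points. We drop them and ask what is true for every target at a typical level.

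**First order.** If $E$ is separable and metrizable, then outside a countable set of levels
$$T^C(S(r);\bar x)=\{h: T^{\uparrow}_{S,\Omega}(\bar x;h)\le0\}\tag{1}$$
at every point of the level. If $\Omega$ is also compact, the regularity of the enlargement at these points is equivalent to that of the function (Theorem 3.1). In finite dimensions, with $\Omega$ compact, the subdifferential formula of the convex case holds for limiting subgradients at all but countably many levels (Theorem 3.2). At an individual level it can fail, and Mordukhovich and Nam [12] use one-sided subgradients instead.

**Topology.** Ferry [9] proved that almost every level set of a Euclidean distance function is a manifold in dimensions two and three, and that this fails in higher dimensions. Fu [10] strengthened the positive result. The problem for other norms goes back to Gariepy and Pepe [11]. Rataj and Zajíček [13] extended Fu's theorem to norms whose derivative is Lipschitz on the unit sphere.

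We measure the topology by the first Betti number $g_S(r)$ of $\{d_S<r\}$. In $\mathbb R^3$ this is the total genus of the level set whenever that set is a regular closed surface. Our main result, Theorem 4.5, says:

> Let $E$ be a normed space with $\dim E\ge3$. Then $g_S\in L^1_{\rm loc}(0,\infty)$ for every compact $S$ if and only if $\dim E=3$ and the unit sphere has bounded Gauss curvature.

Only the product of the principal curvatures is restricted. One of them may be unbounded and the sphere may have flat faces, so the semiconcavity estimate of [13] is not available. We replace it by an inequality for two balls: if their boundaries cross at angle $\theta$, their intersection has diameter at least a constant times $\sin\theta$ (see Lemma 4.2). As a consequence, each small handle uses up area at a definite rate as $r$ grows.

In Section 5 we deduce a Ferry-type theorem, for compact targets, for the boundary of each component of $\mathbb R^3\setminus S(r)$. We do not bound the number of these components, and so we do not claim that the whole level set is a manifold.

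## 2. Notations and Preliminaries

We follow the notation of [4] and write $f:=T_{S,\Omega}$. The Bouligand and Clarke tangent cones to a set $A$ at $a\in A$ are $K(A;a)$ and $T^C(A;a)$. Thus $h\in T^C(A;a)$ means that for each neighborhood $H$ of $h$ there are a neighborhood $X$ of $a$ and $\varepsilon>0$ with
$$(x+tH)\cap A\neq\emptyset\qquad\text{for all }x\in X\cap A,\ 0<t<\varepsilon .$$
This cone is convex, and its negative polar is $N^C(A;a)$. The set $A$ is *tangentially regular* at $a$ if the two tangent cones agree.

The derivatives $f^H(\bar x;\cdot)$ and $f^\uparrow(\bar x;\cdot)$ have as epigraphs the Bouligand and Clarke cones to $\operatorname{epi}f$ at $(\bar x,f(\bar x))$. The function $f$ is *directionally regular* at $\bar x$ if they agree. The Clarke subdifferential $\partial^Cf(\bar x)$ consists of the continuous linear minorants of $f^\uparrow(\bar x;\cdot)$; see [14].

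In finite dimensions, $N^F$ and $N^M$ are the Fréchet and limiting normal cones, and
$$\partial^Mf(\bar x):=\{p:(p,-1)\in N^M(\operatorname{epi}f;(\bar x,f(\bar x)))\}.$$
The support function of $\Omega$ is $\sigma_\Omega$.

The next lemma is the usual dynamic programming principle; compare [4, Lemma 3.4].

**Lemma 2.1.** *Let $x\in E$, $s>0$ and $\tau\ge0$.*

1. *$f(x-\tau w)\le f(x)+\tau$ for every $w\in\Omega$.*
2. *If $f(x)<s+\tau$, there is $w\in\Omega$ with $x+(s+\tau)w\in S$, and hence $x+\tau w\in S(s)$. If $\Omega$ is compact, $f(x)\le s+\tau$ suffices.*

*Proof.* Part (1) follows from $\tau\Omega+t\Omega=(\tau+t)\Omega$. For (2), take $t\le s+\tau$ and $w_0\in\Omega$ with $x+tw_0\in S$, and put $w=tw_0/(s+\tau)$. When $\Omega$ is compact we may take $t=f(x)$, because $S$ is closed. □

A point $r$ of a set $G\subset\mathbb R$ is *left isolated* if $G\cap(r-\delta,r)=\emptyset$ for some $\delta>0$. These intervals are pairwise disjoint, so $G$ has at most countably many left isolated points. This is the classical argument behind W. H. Young's theorem on one-sided cluster sets.

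In a normed space put $U_S(r):=\{d_S<r\}$. We denote by $b_k$ the Betti numbers of singular homology with real coefficients, and set
$$g_S(r):=b_1(U_S(r))\in[0,\infty].$$
This function is Borel. Indeed, it is the supremum over rational $s<r$ of the rank of $H_1(U_S(s))\to H_1(U_S(r))$, and each rank is nonincreasing in $r>s$. The same argument applies to the numbers $b_0$ used below.

## 3. Tangent and normal cones at all but countably many levels

The following theorem removes directional regularity from Theorem 4.3 of [4], apart from countably many levels.

**Theorem 3.1.** *Let $E$ be a separable metrizable topological vector space, $S$ a nonempty closed set, and $\Omega$ a bounded convex set with $0\in\Omega$. There is a countable set $D$ such that the following hold whenever $r=f(\bar x)\in(0,\infty)\setminus D$.*

1. *Formula (1) holds.*
2. *If $E$ is locally convex and $\partial^Cf(\bar x)\ne\emptyset$, then $N^C(S(r);\bar x)=\operatorname{cl}_{w^*}(\mathbb R_+\partial^Cf(\bar x))$.*
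3. *If $\Omega$ is compact, then $S(r)$ is tangentially regular at $\bar x$ if and only if $f$ is directionally regular at $\bar x$.*

*Proof.* Fix a countable base of $E$. For basic sets $X,H$ and an integer $k\ge1$, let $G(X,H,k)$ be the set of $s>0$ such that
$$(x+tH)\cap S(s)\ne\emptyset\qquad\text{for all }x\in X\cap S(s),\ 0<t<1/k.$$
Let $D$ consist of the left isolated points of all these sets. Put $A=\operatorname{epi}f$ and $a=(\bar x,r)$.

(1) Let $(h,0)\in T^C(A;a)$ and let $H$ be a neighborhood of $h$. Choose a neighborhood $H'$ of $h$ and $\eta>0$ with $H'+\eta\Omega\subset H$. For $x\in S(r)$ near $\bar x$ and small $t>0$, there is $h'\in H'$ with $f(x+th')<r+\eta t$. Lemma 2.1 gives $w\in\Omega$ with $x+t(h'+\eta w)\in S(r)$. Thus $h\in T^C(S(r);\bar x)$.

Conversely, let $h\in T^C(S(r);\bar x)$, let $H\ni h$ be basic, and let $0<\eta<1$. Then $r\in G(X,H,k)$ for some $k$ and some basic $X\ni\bar x$. Choose a neighborhood $X'$ of $\bar x$ and $\delta\in(0,1/k)$ with $X'+3\delta\Omega\subset X$. Since $r\notin D$, there is $s\in G(X,H,k)\cap(r-\delta,r)$.

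Take $(x,\alpha)\in A$ with $x\in X'$ and $|\alpha-r|<r-s$, and take $0<t<\delta$. Put $\tau=\alpha-s+\eta t\in(0,3\delta)$. By Lemma 2.1(2), $x+\tau w\in S(s)\cap X$ for some $w\in\Omega$. Hence $x+\tau w+th'\in S(s)$ for some $h'\in H$, and Lemma 2.1(1) gives
$$f(x+th')\le s+\tau=\alpha+\eta t .$$
Thus $(h,0)\in T^C(A;a)$.

(2) Here $f^\uparrow(\bar x;\cdot)$ is the support function of $\partial^Cf(\bar x)$ by [14]. Apply the bipolar theorem to formula (1).

(3) Since $K(S(r);\bar x)\times\{0\}\subset K(A;a)$, part (1) shows that regularity of $f$ implies regularity of $S(r)$. For the converse we first note that
$$(h,\lambda)\in K(A;a),\ \lambda\ge0\quad\Longrightarrow\quad h+\lambda w\in K(S(r);\bar x)\ \text{ for some }w\in\Omega.\tag{2}$$
Indeed, there are $t_n\downarrow0$, $h_n\to h$ and positive $\lambda_n\to\lambda$ with $f(\bar x+t_nh_n)<r+t_n\lambda_n$. Then $\bar x+t_n(h_n+\lambda_nw_n)\in S(r)$ for some $w_n\in\Omega$, and $(w_n)$ has a convergent subsequence.

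Assume that $S(r)$ is tangentially regular at $\bar x$, and let $(h,\lambda)\in K(A;a)$. By Lemma 2.1(1), $A+\mathbb R_+(-w,1)\subset A$ for all $w\in\Omega$. If $\lambda\ge0$, then (2) and part (1) give
$$(h,\lambda)=(h+\lambda w,0)+\lambda(-w,1)\in T^C(A;a).$$

If $\lambda<0$, the compact set $Z=\{(h+\lambda w,0):w\in\Omega\}$ lies in $K(A;a)$. By the case just treated it lies in $T^C(A;a)$. Let $V$ be a neighborhood of zero in $E\times\mathbb R$. A finite covering of $Z$ gives a neighborhood $O$ of $a$ and $\varepsilon>0$ such that $b+t(\zeta+V)$ meets $A$ for all $b\in A\cap O$, $\zeta\in Z$ and $0<t<\varepsilon$.

For $(x,\alpha)\in A$ near $a$ and small $t$, Lemma 2.1(2) gives $w\in\Omega$ with $b=(x-\lambda tw,\alpha+\lambda t)\in A\cap O$. Since
$$b+t(h+\lambda w,0)=(x,\alpha)+t(h,\lambda),$$
we again obtain $(h,\lambda)\in T^C(A;a)$. □

The next theorem carries the formula of the convex case [4, Theorem 3.5(1)] over to arbitrary targets. It needs no calmness assumption.

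**Theorem 3.2.** *Let $E=\mathbb R^n$, let $S$ be nonempty and closed, and let $\Omega\ni0$ be compact and convex. For all but countably many $r>0$ and every $\bar x$ with $f(\bar x)=r$,*
$$\partial^Mf(\bar x)=N^M(S(r);\bar x)\cap\{p:\sigma_\Omega(-p)=1\}.$$

*Proof.* Put $A=\operatorname{epi}f$. Let $p\in N^F(S(r);x)$ and $(y,\alpha)\in A$. There is $w\in\Omega$ with
$$y+(\alpha-r)w\in S(r),\qquad -(\alpha-r)\sigma_\Omega(-p)\le(\alpha-r)\langle p,w\rangle .$$
For $\alpha\ge r$ this follows from Lemma 2.1(2). For $\alpha<r$ use Lemma 2.1(1) with a maximizer of $\langle-p,\cdot\rangle$ on $\Omega$. Hence $(p,-\sigma_\Omega(-p))\in N^F(A;(x,r))$. Passing to limits proves the inclusion $\supset$.

Now let $(p,-\beta)\in N^F(A;(x,\alpha))$ with $\alpha>0$, and choose $w\in\Omega$ with $x+\alpha w\in S$. From $(x,\alpha)$, the direction $(w,-1)$ and all directions $(-w',1)$, $w'\in\Omega$, are feasible for $A$. Thus $\beta=\sigma_\Omega(-p)$. Moreover $S(s)-(\alpha-s)w\subset S(\alpha)$, so
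$$p\in N^F\big(S(s);x+(\alpha-s)w\big)\qquad(0<s\le\alpha).\tag{3}$$

For $X,P$ in a countable base, let $G(X,P)$ be the set of $s>0$ such that $S(s)$ has no Fréchet normal in $P$ at any point of $X$. Discard the left isolated points of these sets.

Let $p\in\partial^Mf(\bar x)$, and take $(p_k,-\beta_k)\in N^F(A;(x_k,\alpha_k))$ with $(p_k,\beta_k,x_k,\alpha_k)\to(p,1,\bar x,r)$. Then $\sigma_\Omega(-p)=1$. If $p\notin N^M(S(r);\bar x)$, then $r\in G(X,P)$ for some $X\ni\bar x$ and $P\ni p$. Choose $s\in G(X,P)$ with $s<r$ and $\bar x+(r-s)\Omega\subset X$. For large $k$, (3) applied to $p_k$ contradicts $s\in G(X,P)$. □

**Remark 3.3.** The exceptional set can contain any prescribed sequence $(r_k)$ of positive numbers. Take $\Omega=[-1,1]$ and let $S\subset\mathbb R$ be the complement of disjoint open intervals of lengths $2r_k$. At the midpoint $\bar x$ of the $k$-th interval, $T^C(S(r_k);\bar x)=\mathbb R$ while $f^\uparrow(\bar x;h)=|h|$.

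Separability cannot be dropped. In $\ell^2([1,2])$, take for $\Omega$ the unit ball and remove the open balls with centers $10e_r$ and radii $r\in[1,2]$. Then (1) fails at every center.

## 4. The genus of the enlargements in normed vector spaces

From now on $\Omega$ is the closed unit ball of a norm $\|\cdot\|$. A functional $p$ *norms* $x\ne0$ if $\|p\|_*=1$ and $\langle p,x\rangle=\|x\|$.

Up to and including Proposition 4.3 we take $E=\mathbb R^3$. The length $|\cdot|$, diameters, volumes, Hausdorff measures $\mathcal H^k$ and the cross product are Euclidean. The positive constants $c,C$ depend only on $\Omega$.

For $A\subset\partial\Omega$, let $\nu(A)$ be the set of Euclidean unit outer normals to $\Omega$ at points of $A$. Following Alexandrov [2], we say that the sphere has **bounded Gauss curvature** if there is $\kappa<\infty$ with
$$\mathcal H^2(\nu(A))\le\kappa\,\mathcal H^2(A)\qquad\text{for all compact }A\subset\partial\Omega .$$
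This property does not depend on the Euclidean structure.

For $\|p\|_*=1$, $0<h\le1$ and $\|z\|<1$, define the cap and the centered Macbeath region
$$\Omega(p,h):=\{x\in\Omega:\langle p,x\rangle\ge1-h\},\qquad M(z):=\{x:\|z+x\|\le1,\ \|z-x\|\le1\}.$$
Clearly
$$(1-\|z\|)\Omega\subset M(z)\subset\{x:|\langle p,x\rangle|\le1-\langle p,z\rangle\}.\tag{4}$$
If $A$ is a compact set of extreme points of $\Omega$, then
$$\sup_{u\in A}\operatorname{diam}M((1-h)u)\to0\qquad(h\downarrow0),\tag{5}$$
since otherwise a point of $A$ would be the midpoint of a segment in $\Omega$. We also use a consequence of John's theorem: for convex bodies $L\subset\mathbb R^3$, the product $\operatorname{vol}L\cdot\operatorname{vol}(L-L)^\circ$ lies between two positive absolute constants.

The first lemma uses standard tools, namely Alexandrov's estimate of normal images and the cap covering technique of [8, 3].

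**Lemma 4.1.** *The following are equivalent.*

1. *The sphere has bounded Gauss curvature.*
2. *For some $c>0$, $\operatorname{vol}\Omega(p,h)\ge ch^2$ for all $p,h$.*
3. *For some $c>0$, $\operatorname{vol}M(z)\ge c(1-\|z\|)^2$ whenever $\|z\|<1$.*

*Proof.* (1)⇒(2). Put $L=\Omega(p,h)$ and $A=L\cap\partial\Omega$, and take $u\in\Omega$ with $\langle p,u\rangle=1$. The body $L$ contains $(1-h/2)u+(h/2)\Omega$, so its inradius is at least $ch$. Therefore $\mathcal H^2(A)\le C\operatorname{vol}L/h$.

Let $Q=\frac h2(L-L)^\circ\subset\frac12\Omega^\circ$. For $q\in Q$, the nonzero functional $p+q$ is smaller on the base of $L$ than at $u$. By convexity, it attains its maximum over $\Omega$ in $A$. Hence
$$\frac{ch^3}{\operatorname{vol}L}\le\operatorname{vol}(p+Q)\le C\,\mathcal H^2(\nu(A))\le \frac{C\operatorname{vol}L}{h}.$$

(2)⇒(3). Choose $q_1,q_2,q_3\in(\Omega-z)^\circ$ maximizing $\Delta=|\det(q_1,q_2,q_3)|$. By Cramer's rule, $(\Omega-z)^\circ\subset\sum_i[-1,1]q_i$. So $M(z)$ contains the octahedron $\{x:\sum_i|\langle q_i,x\rangle|\le1\}$, of volume $4/(3\Delta)$.

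Let $p$ be the positive multiple of $\sum_iq_i$ with $\|p\|_*=1$. Then $\Omega(p,1-\|z\|)-z$ lies in the simplex
$$\Big\{x:\langle q_i,x\rangle\le1\ (i=1,2,3),\ \sum_i\langle q_i,x\rangle\ge0\Big\},$$
of volume $9/(2\Delta)$. Comparing the two volumes gives (3).

(3)⇒(1). First let $A$ be a compact set of extreme points, and let $h$ be small. Choose a maximal family of points $z_i\in(1-h)A$ for which the sets $z_i+\frac15M(z_i)$ are disjoint.

Let $p$ norm a point $z\in(1-h)A$. Then $z+\frac15M(z)$ meets some $z_i+\frac15M(z_i)$. By (4), the maximum $m$ of $|\langle p,\cdot\rangle|$ on $M(z_i)$ satisfies
$$m\le1-\langle p,z_i\rangle\le h+h/5+m/5 .$$
Thus $[0,1]p\subset2hM(z_i)^\circ$. Consequently
$$\mathcal H^2(\nu(A))\le C\sum_i\frac{h^3}{\operatorname{vol}M(z_i)}\le\frac Ch\sum_i\operatorname{vol}M(z_i).$$
The disjoint sets $z_i+\frac15M(z_i)$ lie in the shell $1-2h\le\|x\|\le1$. By (5) they lie within distance $o(1)$ of $A$. Letting $h\downarrow0$ gives $\mathcal H^2(\nu(A))\le C\mathcal H^2(A)$.

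Now let $A\subset\partial\Omega$ be any compact set. The function $\sigma_\Omega$ is differentiable at almost every unit vector. If $P\subset\nu(A)$ is a compact set of such vectors, then $A'=\nabla\sigma_\Omega(P)$ is a compact subset of $A$ made of extreme points, and $P\subset\nu(A')$. So $\mathcal H^2(P)\le C\mathcal H^2(A)$, and inner regularity finishes the proof. □

Part (1) of the next lemma is our key estimate. Part (2) is due to Alexandrov [2].

**Lemma 4.2.** *Assume that the sphere has bounded Gauss curvature.*

1. *Let $0<\|z\|<1$, $\xi\in M(z)$ and $\|z+\xi\|=1$. If $p$ norms $z+\xi$ and $p'$ norms $z$, then*
$$|p\times p'|\le C\operatorname{diam}M(z).$$
2. *Each $x\neq0$ has a unique norming functional $J(x)$. Hence the norm is $C^1$ away from the origin.*

*Proof.* (1) Put $h=1-\|z\|$ and $z_1=(1-h)(z+\xi)$. For $x\in M(z_1)$, the vectors
$$(1-h)z\pm\frac x2=\frac12(z_1\pm x)+\frac{1-h}2(z-\xi)$$
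have norm at most $1-h/2$. So $\|z\pm x/2\|\le1+h/2$, and
$$\|z\pm x/3\|\le\tfrac23(1+h/2)+\tfrac13(1-h)=1 .$$
Thus $M(z_1)\subset3M(z)$. By (4), $M(z_1)$ lies in both slabs $|\langle p,x\rangle|\le h$ and $|\langle p',x\rangle|\le3h$. If $p\times p'\ne0$, the slabs intersect in a prism whose cross section has area $12h^2/|p\times p'|$. By Lemma 4.1,
$$ch^2\le\operatorname{vol}M(z_1)\le\frac{36h^2\operatorname{diam}M(z)}{|p\times p'|}.$$

(2) If $p$ and $p'$ norm the same point, the face of $\Omega$ on which both equal $1$ contains an extreme point $u$ of $\Omega$. Apply part (1) with $z=(1-h)u$ and $\xi=hu$. By (5), $p\times p'=0$, so $p=p'$. □

We now count the passages between two small clusters. The integral of $1/|\nabla\varphi|$ over a level curve, used in Step 3, is a familiar tool for planar Lipschitz functions; see [1].

**Proposition 4.3.** *Assume that the sphere has bounded Gauss curvature. There is $\varepsilon\in(0,1/10)$, depending only on $\Omega$, such that for all points $y_1,y_2$ and all nonempty finite sets $S_i\subset y_i+\varepsilon\Omega$,*
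$$\int_1^2b_0\big(U_{S_1}(r)\cap U_{S_2}(r)\big)\,dr\le C .$$

*Proof.* If $\|e\|=\|v\|=1$ and $\langle J(e),v\rangle=1$, then $J(v)=J(e)$. By compactness we can therefore fix $\varepsilon$ such that, whenever $\|e\|=\|v\|=1$,
$$\langle J(e),v\rangle\ge1-6\varepsilon\quad\Longrightarrow\quad\langle J(v),e\rangle>0.\tag{6}$$

Translate so that $y_1=-\ell e$ and $y_2=\ell e$, with $\|e\|=1$ and $\ell\ge0$. Write $Y_r=U_{S_1}(r)\cap U_{S_2}(r)$. This set is empty for $r\le\ell-\varepsilon$ and star-shaped about $0$ for $r>\ell+\varepsilon$. So we need only consider
$$r\in I:=[1,2]\cap(\ell-\varepsilon,\ell+\varepsilon].$$
We may assume $I\neq\emptyset$, so that $1-\varepsilon\le\ell\le2+\varepsilon$. Let $\pi$ be the projection along $e$ onto the plane $P=\ker J(e)$. Its operator norm for $\|\cdot\|$ is at most $2$.

*Step 1: reduction to the plane.* A point $x$ of the convex hull of $Y_r$ satisfies $\|x\pm\ell e\|\le\ell+2\varepsilon$, and hence $|\langle J(e),x\rangle|\le2\varepsilon$. For $y\in S_1$ we obtain
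$$\|x-y\|\le\ell+3\varepsilon,\qquad\langle J(e),x-y\rangle\ge\ell-3\varepsilon .$$
By (6), $\langle J(x-y),e\rangle>0$. So $d_{S_1}$ increases in the direction $e$ on this convex hull. Likewise $d_{S_2}$ decreases. Each line parallel to $e$ therefore meets $Y_r$ in an interval. Distinct components of $Y_r$ thus have disjoint open projections, and $b_0(Y_r)=b_0(\pi Y_r)$.

For $\gamma=(y,y')\in S_1\times S_2$ and $w\in P$, put
$$\Psi_\gamma(x)=\max\{\|x-y\|,\|x-y'\|\},\qquad\psi_\gamma(w)=\min_{s\in\mathbb R}\Psi_\gamma(w+se),\qquad\varphi=\min_\gamma\psi_\gamma .$$
Each $\psi_\gamma$ is convex, $\varphi$ is Lipschitz, and $\pi Y_r=\{\varphi<r\}$.

*Step 2: a gradient bound.* Let $W$ be a component of $\{\varphi<r\}$, and let $\varphi$ be differentiable at $w\in\partial W$. We claim that
$$0<|\nabla\varphi(w)|\le C\operatorname{diam}W.\tag{7}$$
The set $W$ is a finite union of convex sets $\{\psi_\gamma<r\}$, so $w$ lies on the boundary of one of them. For this $\gamma=(y,y')$ we have $\psi_\gamma\ge\varphi$, with equality at $w$. Thus $\nabla\varphi(w)$ is a subgradient of $\psi_\gamma$ at $w$. It is nonzero because $w$ does not minimize $\psi_\gamma$.

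Put $m=(y+y')/2$ and $z=(y'-y)/(2r)$. Then $0<\|z\|<1$ and
$$\{\Psi_\gamma\le r\}=m+rM(z).$$
Let $x=m+r\xi$ minimize $\Psi_\gamma$ on $w+\mathbb Re$. The functional $q=\langle\nabla\varphi(w),\pi(\cdot)\rangle$ is a subgradient of $\Psi_\gamma$ at $x$, and $\langle q,e\rangle=0$. By the rule for the subdifferential of a maximum, $q$ is a convex combination of $J(z+\xi)$ and $-J(z-\xi)$, in which a term occurs only if its argument has norm $1$. Lemma 4.2 gives
$$|q\times J(z)|\le C\operatorname{diam}M(z).$$
Since $\|rz-\ell e\|\le\varepsilon$, we have $\langle J(z),e\rangle\ge1/2$. The identity $(q\times J(z))\times e=-\langle J(z),e\rangle q$ now yields
$$|\nabla\varphi(w)|\le|q|\le C\operatorname{diam}M(z).$$

It remains to compare $M(z)$ with its projection. Put $h=1-\|z\|$ and $\rho=\max_{v\in M(z)}\|\pi v\|$. By (4), $h\le\rho$, and every $v=\pi v+se\in M(z)$ satisfies $|s|/2\le h+\rho$. Hence $\operatorname{diam}M(z)\le C\rho$. Since $\pi(m+rM(z))\subset\overline W$, we have $\rho\le C\operatorname{diam}W$. This proves (7).

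The point $w$ lies on the boundary of no other component. Indeed, by the subgradient inequality, each component with $w$ on its boundary contains a segment $(w,w+v]$ with $\langle\nabla\varphi(w),v\rangle<0$. For two such directions $v,v'$ and small $t>0$, differentiability gives $[w+tv,w+tv']\subset\{\varphi<r\}$.

*Step 3: integration.* For almost every $r$, the function $\varphi$ is differentiable at $\mathcal H^1$-almost every point of $\{\varphi=r\}$. A bounded connected open set $W$ in a plane satisfies $\mathcal H^1(\partial W)\ge\operatorname{diam}W$. So Step 2 gives, for almost every $r\in I$,
$$b_0(Y_r)\le C\int_{\{\varphi=r,\ \nabla\varphi\ne0\}}\frac{d\mathcal H^1}{|\nabla\varphi|}.$$
By the coarea formula, the integral of the right side over $I$ is at most $C\,\mathcal H^2(\{\varphi\le2\})\le C$. □

For the converse we use pairs of parallel clusters. Configurations of this kind are a known source of large first homology; see [6].

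**Proposition 4.4.** *Let $F$ be a subspace of finite dimension $n\ge3$ of a normed space $E$, and give $F$ a Euclidean structure. Suppose there are $u_k\in F$ with $\|u_k\|=1$, functionals $p_k\in F^*$ norming $u_k$, and $h_k\in(0,1]$ such that*
$$A_k:=\{w\in\ker p_k:\|u_k+w\|\le1+h_k\}\quad\text{satisfies}\quad\mathcal H^{n-1}(A_k)/h_k\to0 .$$
*Then some compact set $S\subset E$ has $\int_1^2g_S(r)\,dr=\infty$.*

*Proof.* Since $\mathcal H^{n-1}(A_k)\ge ch_k^{n-1}$, we have $h_k\to0$. We may assume $u_k\to u$.

There are arbitrarily small $d\in F$ with $\|u+d\|>1$ and $\|u-d\|>1$. Suppose not, and let $p$ norm $u$. Then every small $d\in F$ with $\langle p,d\rangle<0$ has $u+d\in\Omega$. So $\Omega\cap F$ agrees with a half-space near $u$. For large $k$, the set $A_k$ then contains a fixed ball of $\ker p$, which is impossible.

Choose $d_j\in F$ and $\delta_j>0$ inductively with
$$\|d_1\|\le\tfrac14,\qquad\min_\pm\|u\pm d_j\|=1+5\delta_j,\qquad\|d_{j+1}\|\le\delta_j .$$
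Note that $\delta_j\le\|d_j\|/5$.

For given $j,k$, take a maximal subset of $\delta_j\Omega\cap\ker p_k$ whose nonzero differences avoid $A_k$. It is finite. The translates of $A_k\cup(-A_k)$ by its points cover $\delta_j\Omega\cap\ker p_k$, so it has at least $c\delta_j^{n-1}/\mathcal H^{n-1}(A_k)$ points. Choosing $k=k(j)$ large and relabeling, we obtain finite sets $W_j\subset\delta_j\Omega$ such that
$$\|u_j-u\|\le\delta_j,\qquad h_j\le\delta_j,\qquad h_j(\#W_j-1)\ge j,$$
and $\|u_j+w-w'\|>1+h_j$ for distinct $w,w'\in W_j$.

Put $u_\infty=u$, $d_\infty=0$, $h_\infty=0$ and $W_\infty=\{0\}$. Define
$$S_\pm=\{2(d_j+w)\pm u_j:\ 1\le j\le\infty,\ w\in W_j\},\qquad S=S_+\cup S_- .$$
The set $S$ is compact. For $r>1$, the sets $U_{S_\pm}(r)$ are star-shaped about $\pm u$.

Consider the point of $S_+$ with label $(j,w)$ and the point of $S_-$ with label $(l,w')$. Half their difference is
$$\tfrac12(u_j+u_l)+d_j-d_l+w-w'.$$
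Its norm is $1$ if the labels agree, and exceeds $1+h_j$ if $j=l$ and $w\ne w'$. If $j\ne l$ and $i=\min(j,l)$, this vector is within $4\delta_i$ of $u+d_i$ or $u-d_i$. Its norm is then at least $1+\delta_i\ge1+\max(h_j,h_l)$.

Let $1<r<1+h_j$. The two open balls of radius $r$ with label $(j,w)$ meet each other, and neither meets any other ball of the opposite cluster. Their intersection is therefore a component of $U_{S_+}(r)\cap U_{S_-}(r)$. The Mayer–Vietoris sequence gives $g_S(r)\ge\#W_j-1$. Hence $\int_1^2g_S\ge j$ for every $j$. □

We can now prove the main result.

**Theorem 4.5.** *Let $E$ be a real normed space with $\dim E\ge3$, possibly infinite. The following are equivalent.*

1. *For every nonempty compact $S\subset E$, the function $g_S$ is locally integrable on $(0,\infty)$.*
2. *$\dim E=3$ and the unit sphere has bounded Gauss curvature.*

*In this case there is a constant $C$, depending only on the norm and the normalization of volume, such that for all nonempty compact $S$ and all $a>0$,*
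$$\int_a^{2a}g_S(r)\,dr\le C\,a^{-2}\operatorname{vol}S(a).\tag{8}$$

*Proof.* (2)⇒(1). It suffices to prove (8), and by scaling we may take $a=1$.

First let $S$ be finite. Take $\varepsilon$ from Proposition 4.3 and a maximal $\varepsilon$-separated subset $\{y_1,\dots,y_N\}$ of $S$. Then $N\le C\operatorname{vol}S(1)$. Put $S_i=S\cap(y_i+\varepsilon\Omega)$. For $r\ge1$, the open sets $U_{S_i}(r)$ are star-shaped and their union is $U_S(r)$.

Add these sets one at a time and use the Mayer–Vietoris inequality
$$b_1(X\cup Y)\le b_1(X)+b_1(Y)+b_0(X\cap Y).$$
Since $b_0$ is subadditive on unions, we obtain
$$g_S(r)\le\sum_{i<j}b_0\big(U_{S_i}(r)\cap U_{S_j}(r)\big).$$
For $r\le2$, only pairs with $\|y_i-y_j\|\le5$ contribute, and there are at most $CN$ of them. Proposition 4.3 gives (8).

For compact $S$, take increasing finite subsets $S^k$ with dense union. The open sets $U_{S^k}(r)$ increase to $U_S(r)$. Cycles have compact support, so $g_S(r)\le\liminf_kg_{S^k}(r)$. Fatou's lemma gives (8).

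(1)⇒(2). Suppose $\dim E\ge4$, and take a four-dimensional subspace $F$ with a Euclidean norm $|\cdot|$. Let $u$ maximize $|\cdot|$ on $\Omega\cap F$. Then $p=u/|u|^2$ norms $u$ in $F$. If $w\in\ker p$ and $\|u+w\|\le1+h\le2$, then $|w|^2\le3h|u|^2$. These vectors $w$ form a set of measure $O(h^{3/2})$, so Proposition 4.4 contradicts (1).

Suppose $\dim E=3$ and the curvature is not bounded. By Lemma 4.1 there are $p_k,h_k$ with $\operatorname{vol}\Omega(p_k,h_k)/h_k^2\to0$. Choose $u_k\in\Omega$ with $\langle p_k,u_k\rangle=1$, and define $A_k$ as in Proposition 4.4. The cap contains the cone with apex $u_k$ and base $(u_k+A_k)/(1+h_k)$, whose volume is at least $ch_k\mathcal H^2(A_k)$. So Proposition 4.4 again contradicts (1). □

**Corollary 4.6.** *In $\ell_p^3$, the function $g_S$ is locally integrable for every nonempty compact $S$ if and only if $2\le p<\infty$.*

*Proof.* For $2\le p<\infty$ the sphere is $C^2$. For $p<2$, the caps at a basis vector have volume $O(h^{1+2/p})=o(h^2)$. For $p=\infty$ the norm is not smooth. Apply Lemmas 4.1 and 4.2 and Theorem 4.5. □

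**Remark 4.7.** The class in Theorem 4.5(2) is strictly larger than the three-dimensional class in [13]. Take a symmetric convex body of revolution with two flat circular faces, whose boundary is $C^2$ away from their rims. Near each rim let the boundary be the graph of $\max(|w|-1,0)^{3/2}$, $w\in\mathbb R^2$. The gradient vanishes on the face and its rim, and the Hessian determinant is $9/(8|w|)$ outside. So the Gauss curvature is bounded, although the norm is neither $C^{1,1}$ nor strictly convex.

## 5. Application to level sets in dimension three

We need two known results.

**(a)** Let $S\subset\mathbb R^3$ be compact, and let the norm be $C^1$ away from the origin. Then $f=d_S$ is locally semiconcave off $S$, with a general modulus, and
$$\partial^Cf(x)=\operatorname{co}\{J(x-y):y\in S,\ \|x-y\|=f(x)\}.$$
For $p\in\partial^Cf(x)$ we have $f(x')\le f(x)+\langle p,x'-x\rangle+o(|x'-x|)$, locally uniformly. The set where $\dim\partial^Cf(x)\ge2$ is countably $1$-rectifiable. See [5, Chapters 3 and 4].

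**(b)** Let $\varphi:\mathbb R^2\to\mathbb R$ be Lipschitz with compact support. For almost every $r$, the set $\{\varphi=r\}$ has finite length, and each of its components is a point or a Jordan curve [1].

We also use the elementary fact that a function on $\mathbb R^2$ has only countably many local minimum values.

**Theorem 5.1.** *Let $\mathbb R^3$ carry a norm whose unit sphere has bounded Gauss curvature, and let $S$ be nonempty and compact. For almost every $r>0$, the boundary of each component of $\mathbb R^3\setminus S(r)$ is a compact topological $2$-manifold without boundary.*

*Proof.* *Step 1: the discarded levels.* Call $x\notin S$ critical if $0\in\partial^Cf(x)$. By Lemma 4.2 and (a), critical points satisfy $|f(x)-f(x')|=o(|x-x'|)$, locally uniformly. Hence the critical points in a countably $1$-rectifiable set have a null set of values. Discard the values of the critical points with $\dim\partial^Cf\ge2$. By Theorem 4.5 we may also discard the levels with $g_S(r)=\infty$.

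Consider the countably many cylinders $Z=B+[s_1,s_2]e$, where $e\in\mathbb Q^3\setminus\{0\}$, $s_1,s_2\in\mathbb Q$, and $B\subset e^\perp$ is a closed disc with rational center and radius. For each of them, extend
$$\varphi(w)=\max_{s_1\le s\le s_2}f(w+se),\qquad w\in B,$$
to a Lipschitz function on $e^\perp$ with compact support. Discard its local minimum values and the levels at which (b) fails.

Fix a remaining level $r$, a component $\mathcal V$ of $\{f>r\}$, and a point $x_0$ of the compact set $\partial\mathcal V$. If $x_0$ is not critical, then $\{f>r\}$ is one side of a Lipschitz graph near $x_0$ by [7], and we are done. Otherwise $\partial^Cf(x_0)=[-p,p]$ with $\|p\|_*=1$.

*Step 2: two sheets.* Put $S_\pm=\{y\in S:\pm\langle p,x_0-y\rangle\ge r/2\}$, and choose a rational $e$ with $\langle p,e\rangle>0$. Nearest points depend upper semicontinuously on $x$. So near $x_0$ we have $f=\min(d_{S_+},d_{S_-})$, where $d_{S_+}$ strictly increases and $d_{S_-}$ strictly decreases in the direction $e$.

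Hence one of our cylinders $Z$ has the following properties:

- $x_0$ lies in its interior;
- $f<r$ on both bases;
- on each fiber, $f$ first strictly increases and then strictly decreases.

The maximum point on a fiber depends continuously on $w\in B$. The projection $w_0$ of $x_0$ satisfies $\varphi(w_0)=r$. Where $\varphi(w)\ge r$, the fiber meets $\{f\ge r\}$ in an interval $[s_-(w),s_+(w)]$. The endpoints are continuous, and they coincide exactly when $\varphi(w)=r$.

*Step 3: finitely many passages.* Let $W_1,\dots,W_N$ be components of $\{\varphi<r\}$ with closures in $\operatorname{int}B$. The maximum points over $W_i$ form a two-sided surface $\Sigma_i$ that is relatively closed in $U_S(r)$. For $i<N$, join a fiber over $W_i$ to a fiber over $W_N$ through the two bases. This gives a loop in $U_S(r)$ that crosses $\Sigma_i$ once and misses every other $\Sigma_j$ with $j<N$. These loops are independent in homology, so $N\le g_S(r)+1$.

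Since $\{\varphi=r\}$ has finite length, there is a closed disc $B'\subset\operatorname{int}B$, centered at $w_0$, whose boundary meets this level set in finitely many points. Only finitely many components of $\{\varphi\ne r\}$ meet $\partial B'$. Therefore only finitely many components of $\{\varphi<r\}$ meet $B'$. Since $r$ is not a local minimum value, at least one of them has $w_0$ on its boundary.

If a component of $\{\varphi>r\}$ lies inside $B'$, then the part of $Z\cap\{f>r\}$ above it is a whole component of $\{f>r\}$. So the projection of $\mathcal V\cap Z$ meets, within $B'$, only finitely many components of $\{\varphi>r\}$. At least one of them has $w_0$ on its boundary.

*Step 4: the local shape.* Let $V$ and $W$ be any components of $\{\varphi>r\}$ and $\{\varphi<r\}$ with $w_0$ on their boundaries. If a compact planar set separates two points, then one of its components does. So a Jordan curve $\Gamma$, which is a component of $\{\varphi=r\}$, separates $V$ from $W$. It contains $w_0$, and is therefore the same curve for all such pairs. Thus all these $V$ lie on one side of $\Gamma$, and all these $W$ lie on the other.

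By Step 3, $\varphi\ge r$ on the first side near $w_0$. Since $r$ is not a local minimum value, in fact $\varphi>r$ there. By the Schoenflies theorem, $w_0$ has arbitrarily small neighborhoods $O$ in which this side is a topological open half-disc $O_+$. In particular, $V$ is unique and $V\cap O=O_+$.

For small $O$, Step 3 shows that the part of $\mathcal V\cap Z$ above $O$ lies in
$$\{w+se:\ w\in O_+,\ s_-(w)<s<s_+(w)\}.$$
This set is connected and contained in $\{f>r\}$, so the two sets are equal. Near $x_0$, therefore, $\partial\mathcal V$ consists of two graphs over $O_+\cup(\Gamma\cap O)$, glued along $\Gamma\cap O$. This is a topological disc. □

**Remark 5.2.** Theorem 5.1 does not exclude infinitely many components of $\mathbb R^3\setminus S(r)$ accumulating at a point. We do not know whether this can happen for a set of levels of positive measure when the Gauss curvature is bounded. The necessity in Theorem 4.5 concerns integrability of the genus, and we do not assert it for the conclusion of Theorem 5.1.
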